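# Regularity of the Active Set in State Constrained Optimal Control of the Fractional Laplacian with $1/2<s<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antil, Brown and Verma approximated state constrained control problems for $(-\Delta)^s$ by Moreau–Yosida regularization. We study the active set of these problems for $1/2<s<1$, without control constraints. In this range the optimal state solves an obstacle problem of order $4s\in(2,4)$, which has no maximum principle. We prove that the free boundary of such an obstacle problem is $C^{1,\beta}$, for every $\beta<2s-1$, wherever the solution is close to a half-space solution. If the right-hand side is nonpositive, flatness of the contact set at one small scale suffices. For small control cost $\alpha$ and a regular desired state that crosses the bound transversally, we show that the whole boundary of the active set is $C^{1,\beta}$, and we locate it up to $o(\alpha^{1/(4s)})$. In that case the Lagrange multiplier is a function that blows up like $\mathrm{dist}^{1-2s}$, and the Moreau–Yosida controls (with zero shift) converge at the exact rate $\gamma^{-3/(8s)}$.

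## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain and let $1/2<s<1$. We are given a cost parameter $\alpha>0$, a desired state $u_d\in L^\infty(\Omega)$, and a bound $u_b\in C^\infty(\mathbb R^N)$. We assume that $u_b$ and all its derivatives are bounded and that $\inf u_b>0$. We consider

$$\min_{z\in L^2(\Omega)}\ J(u,z):=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2, \tag{1.1a}$$

subject to the state equation and the state constraint

$$(-\Delta)^su=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^N\setminus\Omega,\qquad u\le u_b\ \text{ a.e. in }\Omega. \tag{1.1b}$$

We write $(\bar u,\bar z)$ for the unique solution, $\bar\mu$ for the Lagrange multiplier, and $K=\{\bar u=u_b\}$ for the active set.

Optimality conditions, with $\bar\mu$ a Radon measure, were derived by Antil, Verma and Warma [5]. Antil, Brown and Verma [4] replaced the constraint by a quadratic penalty with parameter $\gamma$, following the theory for $s=1$ in [15]; see also [16]. They estimate the control error by the pairing of $\bar\mu$ with the constraint violation. The actual size of this error depends on the shape of $K$ and on the behavior of $\bar\mu$ near $\partial K$. Even for $s=1$, the usual description of $\bar\mu$ takes the regularity of $K$ as a hypothesis [7]. Our goal is to prove such regularity.

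Eliminating the control turns (1.1) into an obstacle problem for $(-\Delta)^\sigma$ with $\sigma=2s$. For $\sigma\le1$, free boundary regularity is the subject of [9, 12, 11], and the proofs use maximum principles. For $1<\sigma<2$ the maximum principle fails [1]. In this range Danielli, Haj Ali and Petrosyan [13] proved $C^{1,1}$ and $H^{1+\sigma}$ regularity of the solution, extending the biharmonic theory [10]. We know of no earlier regularity theorem for its free boundary. For $\sigma=2$, Aleksanyan [2] treats almost one-dimensional solutions, assuming that the non-contact set is an NTA domain.

We prove the following, for all $N\ge1$ and $1<\sigma<2$.

1. **Flat solutions have regular free boundaries** (Theorem 3.4). Suppose that a solution is close to a half-space solution in a weighted $L^1$ norm, and that the right-hand side is small in $L^\infty$. Then the free boundary is locally a $C^{1,\beta}$ graph, for $\beta<\sigma-1$. Nothing is assumed about the contact set.

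2. **Nondegeneracy** (Theorem 4.1). If the right-hand side is bounded and nonpositive, the solution vanishes to order less than $2\sigma$ at every free boundary point. Flatness of the contact set at one small scale then implies regularity.

3. **Global regularity for small cost** (Theorem 5.3). Suppose that $u_d$ is smooth in $\Omega$, is the state of a bounded control, and crosses $u_b$ transversally. For small $\alpha$, all of $\partial K$ is regular. It lies inside $\{u_d>u_b\}$, at distance asymptotic to $\alpha^{1/(4s)}/\sin(\pi/(4s))$ from $\{u_d=u_b\}$. The multiplier has no singular part.

4. **The exact Moreau–Yosida rate** (Theorem 6.1). Suppose that $u_d\in C^1(\Omega)$, the constraint is uniformly inactive near $\partial\Omega$, and $\partial K$ is nonempty and regular, as happens in item 3. Then the control error for the unshifted penalty is bounded above and below by multiples of $\gamma^{-3/(8s)}$.

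The main observation concerns the kernel of $(-\Delta)^\sigma$, which is positive off the diagonal when $1<\sigma<2$. This sign destroys the maximum principle, but it also presses the solution against the obstacle wherever the solution is small. We turn this into a vanishing lemma by an energy method in the spirit of Bernis [8]. We then improve flatness by linearization, as Andersson [3] did for a problem without maximum principle. Blow-up to a Liouville theorem is used as in the nonlocal theory of [11].

Section 2 contains the basic estimates. Sections 3 and 4 treat the obstacle problem. Section 5 determines the active set for small $\alpha$, and Section 6 is devoted to the regularized problem.

## 2. Notation and Preliminaries

### 2.1. Function spaces and the operator

Throughout, $\sigma=2s\in(1,2)$ and $L=(-\Delta)^\sigma$. We write $v=v_+-v_-$, and $\operatorname{av}_Bv$ for the mean of $v$ over $B$. The norm $\|v\|_{H^\sigma(B)}$ is the infimum of the $H^\sigma(\mathbb R^N)$ norms of the extensions of $v|_B$. The distribution $Lv$ is defined whenever

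$$\|v\|_*:=\int_{\mathbb R^N}\frac{|v(x)|}{(1+|x|)^{N+2\sigma}}\,dx<\infty .$$

If $v$ vanishes near $x$, then

$$Lv(x)=\kappa\int_{\mathbb R^N}\frac{v(y)}{|x-y|^{N+2\sigma}}\,dy,\qquad \kappa=\frac{4^\sigma\Gamma(N/2+\sigma)}{\pi^{N/2}\Gamma(-\sigma)}>0 . \tag{2.1}$$

The inequality $\big||\xi|^\sigma-|\xi'|^\sigma\big|\le C|\xi-\xi'|(|\xi|+|\xi'|)^{\sigma-1}$ gives, for $\eta\in C_c^\infty(\mathbb R^N)$,

$$\big\|[(-\Delta)^{\sigma/2},\eta]v\big\|_{L^2}\le C\big\|(1+|\xi|)^\sigma\hat\eta\big\|_{L^1}\|v\|_{H^{\sigma-1}} . \tag{2.2}$$

### 2.2. Solutions of the obstacle problem

**Definition 2.1.** Let $B$ be open, $\tau\ge0$ and $f\in L^\infty_{\rm loc}(B)$. A function $w\ge0$ on $\mathbb R^N$ is a *solution* in $B$ if $\|w\|_*<\infty$, $w\in H^\sigma_{\rm loc}(B)$, and

$$\mu:=Lw+\tau w-f\ge0\ \text{ in }B,\qquad \langle\mu,\zeta w\rangle=0\quad\forall\zeta\in C_c^\infty(B).$$

Unless $\tau$ is mentioned, we take $\tau=0$.

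The pairing is defined because $\mu\in H^{-\sigma}_{\rm loc}(B)$. For two solutions with the same $\tau$ we have $\langle\mu_1-\mu_2,\eta^2(w_1-w_2)\rangle\le0$. Thus $v=w_1-w_2$ and $h=f_1-f_2$ satisfy

$$\langle Lv+\tau v,\eta^2v\rangle\le\int h\eta^2v\qquad\forall\eta\in C_c^\infty(B). \tag{2.3}$$

**Lemma 2.2 (energy estimate).** *Let $v\in H^\sigma_{\rm loc}(B_1)$ with $\|v\|_*<\infty$ satisfy (2.3) in $B_1$. Then, with $C=C(N,\sigma)$,*

$$\|v\|_{H^\sigma(B_{1/2})}^2+\tau\|v\|_{L^2(B_{1/2})}^2\le C\big(\|v\|_*^2+(1+\tau)^{-1}\|h\|_{L^\infty(B_1)}^2\big).$$

*Proof.* Let $1/2\le r<R\le7/8$ and $\delta=(R-r)/3$. Take cutoffs $\eta\in C_c^\infty(B_{r+\delta})$ and $\chi\in C_c^\infty(B_R)$ with values in $[0,1]$, equal to $1$ on $B_r$ and $B_{r+2\delta}$, respectively. The letter $k$ denotes exponents depending only on $N$ and $\sigma$. By (2.2),

$$\langle L(\chi v),\eta^2v\rangle\ge\|(-\Delta)^{\sigma/2}(\eta v)\|_{L^2}^2-C\delta^{-k}\|\chi v\|_{H^\sigma}\|\chi v\|_{H^{\sigma-1}} .$$

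Put $Y(r)=\|v\|_{H^\sigma(B_r)}$ and $\theta=1/(N+\sigma)$. Poincaré's inequality and interpolation between $H^\sigma$ and $H^{-N}\supset L^1$ give

$$cY(r)^2\le\langle L(\chi v),\eta^2v\rangle+C\delta^{-k}Y(R)^{2-\theta}\|v\|_{L^1(B_R)}^\theta . \tag{2.4}$$

By (2.1), $|\langle L((1-\chi)v),\eta^2v\rangle|\le C\delta^{-k}\|v\|_*^2$. We bound $\int h\eta^2v$ by $C\|h\|_\infty\|v\|_*$ if $\tau\le1$, and by $\frac\tau2\int\eta^2v^2+C\tau^{-1}\|h\|_\infty^2$ otherwise. By Young's inequality, $Z(r)=Y(r)^2+\tau\|v\|^2_{L^2(B_r)}$ satisfies

$$Z(r)\le\tfrac12Z(R)+C(R-r)^{-k}\big(\|v\|_*^2+(1+\tau)^{-1}\|h\|_\infty^2\big).$$

The standard absorption lemma removes the first term. ∎

The next lemma replaces the comparison principle.

**Lemma 2.3 (vanishing lemma).** *There is $\varepsilon_*=\varepsilon_*(N,\sigma)>0$ with the following property. Let $w$ be a solution in $B_r(x_0)$, with any $\tau\ge0$, and set*

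$$\lambda=\frac{\kappa}{2^{N+2\sigma}}\int_{|y-x_0|>r}\frac{w(y)}{|y-x_0|^{N+2\sigma}}\,dy-\operatorname*{ess\,sup}_{B_r(x_0)}f .$$

*If $\operatorname{av}_{B_r(x_0)}w\le\varepsilon_*\lambda r^{2\sigma}$, then $w=0$ in $B_{r/2}(x_0)$.*

*Proof.* We may assume $\lambda>0$ and rescale to $x_0=0$, $r=\lambda=1$. By (2.1), $w1_{B_1}$ is a solution in $B_1$ with right-hand side at most $-1$. We replace $w$ by this function and use the notation of the preceding proof with $v=w$.

Since $\kappa>0$ and $w\ge0$, we have $\langle L((1-\chi)w),\eta^2w\rangle\ge0$. Hence $\langle L(\chi w),\eta^2w\rangle\le-\int\eta^2w$, and (2.4) yields

$$T(r):=Y(r)^2+\|w\|_{L^1(B_r)}\le C(R-r)^{-k}Y(R)^{2-\theta}\|w\|_{L^1(B_R)}^\theta .$$

Absorption gives $Y(3/4)\le C\|w\|_{L^1(B_1)}$, so $T(3/4)\le C\varepsilon_*$. The same inequality gives

$$T(r)\le C(R-r)^{-k}\,T(R)^{1+\theta/2}.$$

If $\varepsilon_*$ is small, iteration along the radii $\frac12+2^{-j-2}$ shows that $T(1/2)=0$. ∎

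Part (b) of the following lemma is the classical potential theoretic argument; compare [10, 13] and [18, Chapter I].

**Lemma 2.4.** *Let $\tau\in\{0,1\}$ and $r>0$.*

*(a) If $\|v\|_*<\infty$ and $Lv+\tau v\ge h$ in $B_{2r}$, then $v\ge-C_r(\|v\|_*+\|h\|_\infty)$ a.e. in $B_r$.*

*(b) A solution in $B_{2r}$ is continuous there, its measure $\mu$ vanishes on $\{w>0\}$, and $\sup_{B_r}w\le C_r(\|w\|_*+\|f\|_\infty)$.*

*Proof.* Cut off the symbol $(\tau+|\xi|^{2\sigma})^{-1}$ near $\xi=0$ and take its inverse Fourier transform. The result is smooth away from the origin and is continuous if $N<2\sigma$. Otherwise it is asymptotic at $0$ to a positive multiple of $|x|^{2\sigma-N}$, or of $\log(1/|x|)$ if $N=2\sigma$.

Adding a constant and multiplying by a cutoff, we obtain $E\ge0$, supported in $B_{r/4}$, with $(L+\tau)E=\delta_0-\rho$. Here $\rho$ is smooth, and $|\rho|+|\nabla\rho|\le C(1+|x|)^{-N-2\sigma}$ by (2.1). Thus

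$$v=E*(Lv+\tau v)+\rho*v,$$

which proves (a).

For (b) we may assume that $M=\|w\|_*+\|f\|_\infty$ is finite. Testing with a cutoff gives $\mu(B_{7r/4})\le CM$. In $B_{3r/2}$ we have $w=E*\mu+h$, with $h$ continuous and $|h|\le CM$. This formula defines a lower semicontinuous representative of $w$. It is the pointwise limit of its mollifications, since those of $E$ are bounded by $C(E+1)$. So $w\ge0$ everywhere, and Fatou's lemma gives $\mu(\{w>0\})=0$. This set is open, hence $E*\mu=-h$ on $\operatorname{supp}\mu\cap B_{3r/2}$.

If $N<2\sigma$, then $E$ is continuous and we are done. Otherwise let $x'$ be a point of $\operatorname{supp}\mu$ nearest to $x$. For $y\in\operatorname{supp}\mu$ we have $|x'-y|\le2|x-y|$, so

$$E(x-y)\le C\big(E(x'-y)+1\big).$$

This proves the bound on $w$. For continuity at $x_0\in\operatorname{supp}\mu$, let $\mu_\delta$ be the restriction of $\mu$ to $B_\delta(x_0)$. Then $E*\mu_\delta$ is continuous at $x_0$ along $\operatorname{supp}\mu$. Therefore

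$$\limsup_{x\to x_0}E*\mu_\delta(x)\le C\big(E*\mu_\delta(x_0)+\mu(B_\delta(x_0))\big).$$

The right side tends to $0$ with $\delta$, because $E*\mu(x_0)<\infty$. ∎

The *contact set* of a solution is the relatively closed set $K=\{x\in B:w(x)=0\}$.

### 2.3. The optimal control problem

Let $A$ be the realization of $(-\Delta)^s$ in $L^2(\Omega)$ with zero exterior condition, and let $\mathcal V=D(A)$. Functions in $H^\sigma$ with compact support in $\Omega$ belong to $\mathcal V$. Conversely, multiplication by $\chi\in C_c^\infty(\Omega)$ is bounded from $\mathcal V$ to $H^\sigma$, by (2.2) and $\sigma-1<s$. The multiplier $\bar\mu\in\mathcal V^\star$ is given by

$$\langle\bar\mu,v\rangle=(u_d-\bar u,v)-\alpha(\bar z,Av),\qquad v\in\mathcal V. \tag{2.5}$$

Set $w=u_b-\bar u\ge0$ and $g=u_b-u_d$. The states $\bar u-\varphi$ with $0\le\varphi\in C_c^\infty(\Omega)$ are feasible, and so are $\bar u\pm t\zeta w$ for $\zeta\in C_c^\infty(\Omega)$ and small $t$. Hence $\bar\mu\ge0$ in $\Omega$ and $\langle\bar\mu,\zeta w\rangle=0$.

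Extend $\bar z$ by zero. The distribution $n=(-\Delta)^s\bar u-\bar z$ vanishes in $\Omega$, and $\|n\|_{H^{-s}}\le C\|\bar z\|_{L^2}$. So $m=Lu_b-(-\Delta)^sn$ is smooth in $\Omega$, and (2.5) becomes

$$\alpha Lw+w=\bar\mu+g+\alpha m\qquad\text{in }\Omega. \tag{2.6}$$

Since the zero control is feasible, $\|\bar u\|_{L^2}+\sqrt\alpha\|\bar z\|_{L^2}\le3\|u_d\|_{L^2}$. Consequently, for $\Omega'\Subset\Omega$ and $\alpha\le1$,

$$\|\alpha m\|_{L^\infty(\Omega')}\le C_{\Omega'}\sqrt\alpha, \tag{2.7}$$

with $C_{\Omega'}$ independent of $\alpha$.

After a dilation, (2.6) is the case $\tau=1$ of Definition 2.1. Thus $\bar u$ is continuous in $\Omega$. It follows that $w$ is also a solution with $\tau=0$, measure $\bar\mu/\alpha$, and locally bounded right-hand side

$$f=(g-w)/\alpha+m. \tag{2.8}$$

## 3. Regularity of the Free Boundary

For $a>0$, $|e|=1$ and $b\in\mathbb R$, define the *half-space solution*

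$$U_{a,e,b}(x)=a(x\cdot e-b)_+^{1+\sigma}.$$

It has finite norm $\|\cdot\|_*$ because $1+\sigma<2\sigma$. Its second derivative in the direction $e$ is a multiple of $(x\cdot e-b)_+^{\sigma-1}$. The classical formula for $(-\Delta)^{\sigma-1}t_+^{\sigma-1}$ therefore gives

$$LU_{a,e,b}=c_\sigma a\,(b-x\cdot e)^{1-\sigma}1_{\{x\cdot e<b\}},\qquad c_\sigma=\frac{\Gamma(2+\sigma)}{\Gamma(2-\sigma)} . \tag{3.1}$$

So $U_{a,e,b}$ is a solution in $\mathbb R^N$ with $f=0$.

We call $x_0\in\partial K$ *regular* if $r^{-1-\sigma}w(x_0+r\,\cdot)$ converges in $\|\cdot\|_*$ to some $U_{a,e,0}$ as $r\to0$. We call $U_{a,e,b}$ *normalized* if $\frac12\le a\le2$ and $|b|\le1$.

**Lemma 3.1.** *Given $R\ge\frac12$ and $0<\delta<\frac14$, there is $\varepsilon>0$ such that the following holds. Let $w$ be a solution in $B_{2R}$, let $U=U_{a,e,b}$ be normalized, and let $\|w-U\|_*+\|f\|_\infty\le\varepsilon$. If $x_0\in B_R$ and $x_0\cdot e-b\le-\delta$, then $w$ vanishes near $x_0$. If $x_0\in B_R$ and $x_0\cdot e-b\ge\delta$, then $w(x_0)>0$.*

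*Proof.* Constants here depend on $R$ and $\delta$. In the first case $U=0$ on $B_\delta(x_0)$, so $\operatorname{av}_{B_\delta(x_0)}w\le C\varepsilon$. The number $\lambda$ of Lemma 2.3, with $r=\delta$, is at least $c-C\varepsilon$, so that lemma applies.

In the second case $L(w-U)\ge f$ in $B_\delta(x_0)$. Lemma 2.4(a) gives $w(x_0)\ge\frac12\delta^{1+\sigma}-C\varepsilon$. ∎

**Lemma 3.2 (Liouville theorem).** *Let $v\in H^\sigma_{\rm loc}(\mathbb R^N)$ satisfy $v=0$ in $\{x_N<0\}$ and $Lv=0$ in $\{x_N>0\}$. Suppose that $\operatorname{av}_{B_R}|v|\le CR^\lambda$ for $R\ge1$, where $\lambda<2\sigma$. Then*

$$v=(x_N)_+^\sigma\,(p+q\cdot x)\qquad\text{for some }p\in\mathbb R,\ q\in\mathbb R^N.$$

*Proof.* First let $N=1$. Denote by $I_\pm^t$ the convolution with $x_\pm^{t-1}/\Gamma(t)$. It is defined for every real $t$ on tempered distributions supported in the corresponding half-line.

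Since $|\xi|^{2\sigma}=(i\xi)^\sigma(-i\xi)^\sigma$, the Fourier transforms of $I_+^{-\sigma}v$ and $I_-^\sigma Lv$ agree away from $\xi=0$. These two distributions thus differ by a polynomial. They are supported in $[0,\infty)$ and $(-\infty,0]$, respectively, so $I_+^{-\sigma}v$ is a polynomial on $(0,\infty)$. It follows that $v$ is a finite combination of the distributions $x_+^{\sigma+j}$, $j\in\mathbb Z$. Membership in $H^\sigma_{\rm loc}$ forces $j\ge0$, and the growth bound forces $j\le1$.

Now let $N\ge2$. Translating $\eta^2v$ into the open half-space and mollifying shows that $\langle Lv,\eta^2v\rangle=0$. Lemma 2.2, applied to $v(2R\,\cdot)$, gives $\operatorname{av}_{B_R}|\nabla v|\le CR^{\lambda-1}$. Applying that lemma also to tangential difference quotients, we see that $\partial_iv$, $i<N$, satisfies the present hypotheses with $\lambda-1$ in place of $\lambda$.

Tangential derivatives of high order therefore vanish, and $v$ is a polynomial in $x'=(x_1,\dots,x_{N-1})$, say of degree $k$. Its tangential derivatives of order $k$ depend on $x_N$ only. If $v\not\equiv0$, the case $N=1$ gives $\sigma\le\lambda-k$, so $k\le1$. Since $\lambda-1<1+\sigma$, we get $\partial_iv=q_i(x_N)_+^\sigma$ for $i<N$.

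The functions $x_i(x_N)_+^\sigma$ satisfy the hypotheses, since they arise by differentiating $U_{1,e,0}$ with respect to $e$. Subtracting them reduces the claim to $N=1$. ∎

Fix $0<\beta<\beta'<\sigma-1$, and set

$$[v]=\sup_{R\ge1}R^{-1-\sigma-\beta'}\operatorname{av}_{B_R}|v|,\qquad v_\theta=\theta^{-1-\sigma}v(\theta\,\cdot).$$

Since $1+\sigma+\beta'<2\sigma$, we have $\|v\|_*\le C[v]$. If $w$ is a solution, then $w_\theta$ is a solution with right-hand side $\theta^{\sigma-1}f(\theta\,\cdot)$.

**Lemma 3.3 (improvement of flatness).** *There are $\theta,\varepsilon_1\in(0,1)$ and $C_1$, depending only on $N,\sigma,\beta,\beta'$, with the following property. Let $w$ be a solution in $B_{1/\varepsilon_1}$ with $0\in\partial K$, let $U=U_{a,e,b}$ be normalized, and suppose that*

$$[w-U]\le\varepsilon\le\varepsilon_1,\qquad\|f\|_\infty\le\varepsilon_1\varepsilon .$$

*Then there is $U'=U_{a',e',b'}$ such that*

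$$|a-a'|+|e-e'|+|b-b'|\le C_1\varepsilon,\qquad|b'|\le\theta,\qquad[(w-U')_\theta]\le\theta^\beta\varepsilon .$$

*Proof.* Consider sequences $w_n$, $U_n$, $\varepsilon_n>0$ satisfying the hypotheses with $\varepsilon_1=1/n$. It suffices to prove the conclusion along a subsequence, with $\theta$ and $C_1$ independent of the sequences. We may assume that $e_n=e_N$ and $a_n\to a$. Since $0$ is a free boundary point, Lemma 3.1 gives $b_n\to0$.

Let $v_n=(w_n-U_n)/\varepsilon_n$. By (2.3) and Lemma 2.2, $v_n$ is bounded in $H^\sigma$ on each fixed ball. A subsequence converges in $L^1_{\rm loc}$ to some $v\in H^\sigma_{\rm loc}$ with $[v]\le1$. The bound $[v_n]\le1$ upgrades this to convergence in $\|\cdot\|_*$.

By Lemma 3.1, on each compact subset of $\{x_N<0\}$ both $w_n$ and $U_n$ vanish for large $n$. On each compact subset of $\{x_N>0\}$ both are positive for large $n$, so that $Lv_n=f_n/\varepsilon_n\to0$ there. Lemma 3.2 gives $v=(x_N)_+^\sigma(p+q\cdot x)$, and $|p|+|q|\le C$ because $[v]\le1$.

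Write $q=(q',q_N)$. Define $U_n'$ by taking $e_n'$ parallel to $e_N+\varepsilon_n(q',0)/(a(1+\sigma))$ and

$$a_n'=a_n+\varepsilon_nq_N,\qquad b_n'=b_n-\frac{\varepsilon_np}{a(1+\sigma)} .$$

The parameters change by at most $C_1\varepsilon_n$. Moreover $(U_n'-U_n)/\varepsilon_n\to v$ locally uniformly, and $[U_n'-U_n]\le C_2\varepsilon_n$. The constants $C_1,C_2$ do not depend on the sequences.

Choose $\theta$ with $(1+C_2)\theta^{\beta'}\le\theta^\beta$. We have

$$[(w_n-U_n')_\theta]=\theta^{\beta'}\sup_{\rho\ge\theta}\rho^{-1-\sigma-\beta'}\operatorname{av}_{B_\rho}|w_n-U_n'| .$$

The expression under the supremum is at most $(1+C_2)\varepsilon_n$ for $\rho\ge1$. It is $o(\varepsilon_n)$ uniformly for $\theta\le\rho\le1$. As $b_n'\to0$, the conclusion holds for large $n$. ∎

From now on $d=d(x)$ is the distance from $x$ to $\partial K$, and $x^*$ is a nearest point of $\partial K$.

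**Theorem 3.4.** *Let $1<\sigma<2$ and $0<\beta<\sigma-1$. There are $\varepsilon_0,C>0$, depending only on $N,\sigma,\beta$, such that the following holds. Let $w$ be a solution in $B_1$ with*

$$\|w-(x_N)_+^{1+\sigma}\|_*+\|f\|_{L^\infty(B_1)}\le\varepsilon\le\varepsilon_0,$$

*and let $Q=\{|x'|<\frac14,\ |x_N|<\frac14\}$. Then every point of $\partial K\cap Q$ is regular, and*

$$K\cap Q=\{x\in Q:x_N\le\Phi(x')\},\qquad\|\Phi\|_{C^{1,\beta}}\le C\varepsilon .$$

*The measure $\mu$ is absolutely continuous in $Q$. There is a function $a$ on $\partial K\cap B_{1/2}$ with $\|a-1\|_{C^\beta}\le C\varepsilon$ such that*

$$\begin{aligned}|w(x)-a(x^*)d^{1+\sigma}|&\le C\varepsilon\, d^{1+\sigma+\beta}&&\text{in }Q\setminus K,\\ |\mu(x)-c_\sigma a(x^*)d^{1-\sigma}|&\le C\varepsilon\, d^{1-\sigma+\beta}&&\text{a.e. in }Q\cap K.\end{aligned} \tag{3.2}$$

*Proof.* Replace $w$ by $(x_N)_+^{1+\sigma}$ outside $B_1$. By (2.1), the new function is a solution in $B_{3/4}$ with the same $\mu$ and with $|f|\le C\varepsilon$. The change does not affect which points of $B_{3/4}$ are regular.

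*Step 1: iteration.* Let $r_0=\varepsilon_1/4$ and $x_0\in\partial K\cap B_{1/2}$. For small $\varepsilon_0$, Lemma 3.1 gives $|x_{0,N}|\le r_0$. Hence $r_0^{-1-\sigma}w(x_0+r_0\,\cdot)$ satisfies the hypotheses of Lemma 3.3, with $C\varepsilon$ in place of $\varepsilon$.

These hypotheses are reproduced after each application of the lemma and rescaling by $\theta$. Indeed, $\theta^{\sigma-1}\le\theta^\beta$, and the total change of the amplitude is at most $C\varepsilon$. At the scales $r_k=\theta^kr_0$ we obtain half-space solutions $U_{a_k,e_k,b_k}(\cdot-x_0)$ with

$$|a_{k+1}-a_k|+|e_{k+1}-e_k|+r_k^{-1}|b_{k+1}-b_k|\le C\varepsilon r_k^\beta,\qquad|b_k|\le r_k .$$

They converge to $U^{x_0}=a(x_0)\big((x-x_0)\cdot e(x_0)\big)_+^{1+\sigma}$. Summing the increments gives

$$|a(x_0)-1|+|e(x_0)-e_N|+|x_{0,N}|\le C\varepsilon$$

and

$$\operatorname{av}_{B_r(x_0)}|w-U^{x_0}|\le C\varepsilon\,r^{1+\sigma+\beta}\qquad\text{for all }r>0. \tag{3.3}$$

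In particular $x_0$ is regular.

*Step 2: the graph.* The map $(a,e,b)\mapsto U_{a,e,b}\in L^1(B_1)$ is an injective $C^1$ immersion on the compact set $\frac12\le a\le2$, $|e|=1$, $|b|\le\frac12$. Hence it is bi-Lipschitz there. Comparing (3.3) at two points $x_0,x_1$ at the scale $r=2|x_0-x_1|$, we find

$$|a(x_0)-a(x_1)|+|e(x_0)-e(x_1)|+r^{-1}|(x_1-x_0)\cdot e(x_1)|\le C\varepsilon r^\beta. \tag{3.4}$$

By Lemma 3.1, each segment $\{x'\}\times[-\frac14,\frac14]$ with $|x'|\le\frac38$ starts in the interior of $K$ and ends outside $K$. It therefore meets $\partial K$, and by (3.4) it does so exactly once. This defines $\Phi$. By (3.4), its graph has normal $e$ and $\|\Phi\|_{C^{1,\beta}}\le C\varepsilon$.

*Step 3: the expansions.* For $x\in Q\setminus\partial K$ we have $x=x^*\pm d\,e(x^*)$, and (3.3) gives

$$\|(w-U^{x^*})(x+d\,\cdot)\|_*\le C\varepsilon d^{1+\sigma+\beta}.$$

If $x\notin K$, then $L(w-U^{x^*})=f$ in $B_d(x)$. Lemma 2.4(a), rescaled and used with both signs, gives the first line of (3.2). If $x\in K$, then $w$ and $U^{x^*}$ both vanish in $B_d(x)$, and (2.1) and (3.1) give the second line.

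Finally, testing with a cutoff at scale $r$ shows that $\mu(B_r(x_0))\le Cr^{N+1-\sigma}$ for $x_0\in\partial K\cap Q$. This is $o(r^{N-1})$, so $\mu(\partial K\cap Q)=0$. ∎

After rescaling, the theorem applies at any regular point of any solution. Thus the regular points form a relatively open subset of $\partial K$, which is a $C^{1,\beta}$ hypersurface for every $\beta<\sigma-1$. By (2.8), this holds for problem (1.1) for every $\alpha>0$ and every $u_d\in L^\infty(\Omega)$.

## 4. Nondegeneracy and a Geometric Criterion

Under a sign condition, the hypothesis of Theorem 3.4 can be read off from the contact set.

**Theorem 4.1.** *Let $1<\sigma<2$. There are $\vartheta,\delta,c,C>0$, depending only on $N$ and $\sigma$, with the following properties. Let $w$ be a solution in $B_1$ with bounded $f\le0$, and let $x_0\in\partial K\cap B_{1/2}$.*

*(a) For $0<r\le R\le\frac12$,*

$$\operatorname{av}_{B_R(x_0)}w\le C\Big(\frac Rr\Big)^{2\sigma-\vartheta}\operatorname{av}_{B_r(x_0)}w,\qquad\operatorname{av}_{B_r(x_0)}w\ge c\,r^{2\sigma-\vartheta}\|w\|_* .$$

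*(b) Let $r\le\frac12$ satisfy $r^\vartheta\|f\|_\infty\le\delta\|w\|_*$. Suppose that, for some unit vector $e$,*

$$\{(x-x_0)\cdot e\le-\delta r\}\subset K\subset\{(x-x_0)\cdot e\le\delta r\}\qquad\text{within }B_r(x_0).$$

*Then $x_0$ is regular.*

*Proof.* (a) Put

$$S(r)=\int_{\mathbb R^N}\frac{w(y)}{\max(r,|y-x_0|)^{N+2\sigma}}\,dy .$$

The function $w$ does not vanish identically in $B_{r/2}(x_0)$, so the hypothesis of Lemma 2.3 fails. Since $f\le0$, this gives

$$|B_1|\,r^{-2\sigma}\operatorname{av}_{B_r(x_0)}w\le S(r)\le Cr^{-2\sigma}\operatorname{av}_{B_r(x_0)}w=-\vartheta^{-1}rS'(r),$$

where the last equality defines $\vartheta$. Hence $r^\vartheta S(r)$ is nonincreasing on $(0,\frac12]$. Both claims follow, because $S(\frac12)$ is comparable to $\|w\|_*$.

(b) Suppose the claim fails for sequences $w_n,x_n,r_n$ with $\delta_n\to0$ and $e=e_N$. Set

$$t_n=r_n\sqrt{\delta_n},\qquad v_n=\frac{w_n(x_n+t_n\,\cdot)}{\operatorname{av}_{B_{t_n}(x_n)}w_n}.$$

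By (a), the right-hand sides of $v_n$ tend to $0$ uniformly. The monotonicity of $r^\vartheta S(r)$ gives

$$\int_{|y|>R}v_n\,|y|^{-N-2\sigma}\,dy\le CR^{-\vartheta}\qquad\text{for }1\le R\le\frac1{2t_n}.$$

By Lemma 2.2, a subsequence converges in $\|\cdot\|_*$ to some $v\in H^\sigma_{\rm loc}$. The limit satisfies $v\ge0$, $Lv\ge0$, $\operatorname{av}_{B_1}v=1$, and $\operatorname{av}_{B_R}v\le CR^{2\sigma-\vartheta}$ for $R\ge1$.

The flatness hypothesis gives $v=0$ in $\{x_N<0\}$ and $Lv=0$ in $\{x_N>0\}$. By Lemma 3.2 and $v\ge0$,

$$v=p(x_N)_+^\sigma+a(x_N)_+^{1+\sigma},\qquad p,a\ge0 .$$

If $p>0$, then (2.1) gives $Lv\ge c|x_N|^{-\sigma}$ in $\{x_N<0\}$. This is impossible for a Radon measure on $\mathbb R^N$, since $\sigma>1$. So $p=0$ and $a>0$.

Theorem 3.4 now applies to $v_n/a$ for large $n$. Hence $x_n$ is regular, a contradiction. ∎

**Remark 4.2.** For problem (1.1) with $\alpha\le1$, formulas (2.7) and (2.8) show that $f\le0$ wherever $u_d-u_b\ge C_{\Omega'}\sqrt\alpha$ in $\Omega'$. No smoothness of $u_d$ is needed. For $\sigma<1$ the kernel has the opposite sign, and nondegeneracy is obtained in a different way, from concavity of the obstacle [6].

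## 5. The Active Set for Small Control Cost

We now verify the hypothesis of Theorem 3.4 along the whole free boundary.

**Assumption 5.1.** *We have $u_d\in\mathcal V\cap C^\infty(\Omega)$ and $Au_d\in L^\infty(\Omega)$. With $g=u_b-u_d$, the set $\Sigma=\{x\in\Omega:g(x)=0\}$ is nonempty, and $\nabla g\ne0$ on $\Sigma$.*

By [5, Theorem 3.4], such a $u_d$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Hence $\{g\le0\}$ is a compact subset of $\Omega$. We put $\nu=\nabla g/|\nabla g|$ on $\Sigma$. An example is the torsion function of a disk, used as desired state in [4], with a positive constant bound below its maximum.

### 5.1. The transition profile

We solve the one-dimensional model problem by Wiener–Hopf factorization. Factorizations of this form are standard for Lévy symbols; see [17]. Our symbol is not of that type, so positivity needs its own argument.

**Proposition 5.2.** *Let $t_*=1/\sin(\pi/(2\sigma))$. There is a nondecreasing solution $W$ in $\mathbb R$, with $\tau=1$ and right-hand side $t-t_*$, such that $W=0$ on $(-\infty,0]$ and*

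$$0<W(t)\le C\min(t,t^{1+\sigma})\ \text{ for }t>0,\qquad\lim_{t\downarrow0}\frac{W(t)}{t^{1+\sigma}}=\frac1{\Gamma(2+\sigma)} .$$

*Proof. Construction.* For $\operatorname{Re}p>0$ let

$$\psi(p)=\exp\Big(\frac1\pi\int_0^\infty\frac{p\,\log(1+\xi^{2\sigma})}{p^2+\xi^2}\,d\xi\Big).$$

This is the outer function with $\psi(i\xi)\psi(-i\xi)=1+|\xi|^{2\sigma}$. Comparison with $(1+p)^\sigma$ shows that $|\psi(p)|$ is comparable to $(1+|p|)^\sigma$. The substitution $\xi=pu$ shows that $\psi(p)/p^\sigma\to1$ as $p\to+\infty$.

Since $2\sigma>2$, the function $\log(1+|\xi|^{2\sigma})$ has a Hölder continuous second derivative. So $\psi$ is $C^2$ up to the imaginary axis, with $\psi(0)=1$ and

$$\psi'(0)=\frac1\pi\int_0^\infty\xi^{-2}\log(1+\xi^{2\sigma})\,d\xi=t_* .$$

By the Paley–Wiener theorem, $1/\psi$ is the Laplace transform of some $k\in L^2(0,\infty)$. The Fourier transform of $(L+1)k$ is $\psi(-i\xi)$, so $(L+1)k$ is supported in $(-\infty,0]$.

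Let $W=k*t_+\in H^2_{\rm loc}$. The Laplace transform of $W-(t-t_*)1_{\{t>0\}}$ is $p^{-2}(1/\psi-1+t_*p)$, which is $O((1+|p|)^{-1})$. Hence

$$W-(t-t_*)1_{\{t>0\}}\in L^2(\mathbb R). \tag{5.1}$$

The distribution $(L+1)W-(t-t_*)$ is affine on $(0,\infty)$. By (5.1) and (2.1), it tends to zero when tested against a fixed test function translated to $+\infty$. Therefore it vanishes on $(0,\infty)$.

*Monotonicity.* Put $G(\xi)=\xi^{2\sigma}/(1+\xi^{2\sigma})$, which increases from $0$ to $1$. For $p>0$,

$$\frac{\psi'(p)}{\psi(p)}=\frac{2\sigma}\pi\int_0^\infty\frac{G(\xi)}{p^2+\xi^2}\,d\xi=\int_0^\infty e^{-pt}\,\omega(t)\,dt,$$

where

$$\omega(t)=\frac{2\sigma}\pi\int_0^\infty G'(\xi)\Big(\frac\pi2-\operatorname{Si}(\xi t)\Big)\,d\xi$$

and $\operatorname{Si}$ is the sine integral. Since $\operatorname{Si}\le\operatorname{Si}(\pi)<\frac\pi2+0.3$, we have $\omega>-1$.

So $\frac d{dp}\log(p\psi(p))$, the Laplace transform of $1+\omega$, is completely monotone. Then $1/(p\psi(p))$ is completely monotone as well. It is the Laplace transform of $W'$, so $W'\ge0$ by Bernstein's theorem. Karamata's Tauberian theorem gives the stated limit at $0$; see [14, Chapter XIII] for both theorems. The bounds on $W$ now follow from monotonicity and (5.1).

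*The multiplier.* On $(-\infty,0)$, formula (2.1) shows that $(L+1)W-(t-t_*)$ is positive, and that it is $O(|t|^{1-\sigma})$ near $0$. It has no part supported at $0$, since $\langle LW,\varphi(\cdot/r)\rangle=O(r^{2-\sigma})$ for every test function $\varphi$. Thus $W$ is a solution. ∎

### 5.2. Global regularity

**Theorem 5.3.** *Let $1/2<s<1$ and let Assumption 5.1 hold. For all sufficiently small $\alpha$, the solution of (1.1) has the following properties.*

*(a) Outside a compact subset of $\Omega$, $u_b-\bar u$ is bounded below by a positive constant. Every point of $\partial K$ is regular.*

*(b) We have $\partial K=\{x-t_\alpha(x)\nu(x):x\in\Sigma\}$, where $t_\alpha\in C^{1,\beta}(\Sigma)$ for every $\beta<2s-1$ and*

$$t_\alpha=(1+o(1))\,\frac{\alpha^{1/(4s)}}{\sin(\pi/(4s))} .$$

*The set $K$ is obtained from $\{u_d\ge u_b\}$ by removing the layer between $\Sigma$ and $\partial K$.*

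*(c) The multiplier $\bar\mu$ is an integrable function that vanishes outside $K$. At the point $x-t_\alpha(x)\nu(x)$, the limit of $d^{2s-1}\bar\mu$ from inside $K$ exists and equals*

$$(1+o(1))\,\frac{\sqrt\alpha\,|\nabla g(x)|}{\Gamma(2-2s)} .$$

*The terms $o(1)$ tend to zero as $\alpha\to0$, uniformly on $\Sigma$.*

*Proof.* Let $\ell=\alpha^{1/(2\sigma)}$, and fix open sets $\{g\le0\}\subset\Omega_1\Subset\Omega_2\Subset\Omega$.

We first impose the state constraint only in $\Omega_1$, and keep the notation $\bar u,w,\bar\mu$ for this relaxed problem. Formulas (2.5)–(2.7), the sign of $\bar\mu$, and the identity $\langle\bar\mu,\zeta w\rangle=0$ remain valid. In addition, $\bar\mu$ annihilates every $v\in\mathcal V$ that vanishes in $\Omega_1$. Steps 2 and 3 will show that the relaxed solution solves (1.1).

*Step 1: comparison at scale $\ell$.* Fix $0<\rho_0<\operatorname{dist}(\Omega_2,\partial\Omega)$. For $x_0\in\overline\Omega_2$ let $w_\ell(y)=w(x_0+\ell y)/\ell$, and rescale $g$ and $\bar\mu$ in the same way. Since $\sqrt\alpha=\ell^\sigma$, (2.6) and (2.7) give

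$$(L+1)w_\ell=\bar\mu_\ell+g_\ell+O(\ell^{\sigma-1})\qquad\text{in }B_{\rho_0/\ell}.$$

Let $P\le C(\ell^{-1}+|y|)$ be a solution in $\mathbb R^N$ with $\tau=1$ and an affine right-hand side $p$. Suppose that $|g_\ell-p|\le\varrho(1+|y|^2)$ in $B_{\rho_0/\ell}$. Suppose also that $w\ge0$, or that the measure of $P$ is zero. We claim that

$$\|w_\ell-P\|_*\le C(\varrho+\ell^{\sigma-1}). \tag{5.2}$$

In either case $v=w_\ell-P$ satisfies (2.3). Let

$$M(R)=R^{-2}(\operatorname{av}_{B_R}v^2)^{1/2},\qquad\Theta=\sup_{R\ge R_0}M(R),$$

with $R_0\ge1$ to be chosen. For $R\ge\rho_0/(2\ell)$, the $L^2$ bound on $\bar u$ gives $M(R)\le C\ell$. In particular $\Theta<\infty$.

For $R_0\le R\le\rho_0/(2\ell)$, apply Lemma 2.2 to $v(2R\,\cdot)$ with $\tau=(2R)^{2\sigma}$. Since $2<2\sigma$, we have $\|v(2R\,\cdot)\|_*\le C\Theta R^2$. Therefore

$$M(R)\le CR_0^{-\sigma}\Theta+C(\varrho+\ell^{\sigma-1}).$$

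A large fixed $R_0$ gives $\Theta\le C(\varrho+\ell^{\sigma-1})$, which implies (5.2).

*Step 2: no contact where $g$ is positive.* Let $g(x_0)\ge\Lambda\ell$, with $\Lambda$ a large constant. Take $P=p=g(x_0)/\ell$, so that $\varrho\le C$. By (5.2) and Lemma 2.4(a), $w_\ell\ge\Lambda-C>0$ a.e. near $0$. Thus $w>0$ in $\Omega_2\cap\{g\ge\Lambda\ell\}$. For small $\alpha$ this set contains $\Omega_2\setminus\Omega_1$.

*Step 3: no contact near $\partial\Omega$.* The measure $\bar\mu\in H^{-\sigma}$ is supported in $\overline\Omega_1$, and by (2.5) its mass is bounded uniformly in $\alpha$. Let $F=(1+\alpha L)^{-1}\bar\mu\in H^\sigma(\mathbb R^N)$.

The kernel of $(1+L)^{-1}$ is integrable, and its derivatives of order $j$ are $O(|x|^{-N-2\sigma-j})$ at infinity. Hence $F$ is bounded in $L^1$. At any fixed positive distance from $\overline\Omega_1$, $F$ and its derivatives are $O(\alpha)$.

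Take $\chi\in C_c^\infty(\Omega_2)$ equal to $1$ near $\overline\Omega_1$. The function $e_1=(1-\chi)(-\Delta)^s(\chi F)$ is then bounded in $C^2(\mathbb R^N)$, uniformly in $\alpha$. Write $A(\chi F)=\chi(-\Delta)^s(\chi F)+e_1$ and integrate the first term by parts. For $v\in\mathcal V$ this gives

$$(\chi F,v)+\alpha(A(\chi F),Av)=\langle\bar\mu,v\rangle-(e_0,v)+\alpha(e_1,Av),$$

where

$$e_0=(1+\alpha L)\big((1-\chi)F\big)+\alpha(-\Delta)^se_1=O(\alpha)\quad\text{in }L^\infty.$$

Comparing with (2.5), we find that $q=u_d-\bar u-\chi F$ is given by

$$q=(1+\alpha A^2)^{-1}e_0+\alpha A(1+\alpha A^2)^{-1}(Au_d-e_1).$$

Fix a finite $r>\max(2,N/(2s))$. A symmetric sub-Markovian semigroup is bounded and analytic on $L^r$ [19, Chapter III]. So the operators $(1\pm i\sqrt\alpha A)^{-1}$ are bounded on $L^r(\Omega)$, uniformly in $\alpha$. It follows that $\|q\|_{L^r}\le C\sqrt\alpha$ and $\|Aq\|_{L^r}\le C$.

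Now use $\|e^{-tA}\|_{L^r\to L^\infty}\le Ct^{-N/(2sr)}$ in the identity $q=e^{-tA}q+\int_0^te^{-t'A}Aq\,dt'$, with $t=\sqrt\alpha$. We obtain $\|q\|_{L^\infty}\to0$.

In $\Omega\setminus\Omega_2$ we have $w=g+q$, which is bounded below by a positive constant for small $\alpha$. Together with Step 2, this shows that $\bar u$ is feasible for (1.1). It is therefore the solution of (1.1), and $w\ge0$ from now on.

*Step 4: contact where $g$ is negative.* If $g(x_0)\le-\Lambda\ell$, take $P=0$ and $p=g(x_0)/\ell$. Then $\|w_\ell\|_*\le C$ by (5.2), while the right-hand side is at most $C-\Lambda$ in $B_1$. For large $\Lambda$, Lemma 2.3 shows that $w$ vanishes near $x_0$. We now fix $\Lambda$.

*Step 5: the layer.* The remaining points have the form $x_0+\ell t\nu$ with $x_0\in\Sigma$, $\nu=\nu(x_0)$ and $|t|\le C\Lambda$. Let $\lambda=|\nabla g(x_0)|$, and take

$$p=\lambda\,y\cdot\nu,\qquad P=\lambda W(y\cdot\nu+t_*).$$

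Then $\varrho\le C\ell$, so (5.2) gives $\|w_\ell-P\|_*\to0$ uniformly in $x_0$.

Fix $\delta>0$ and let $\alpha$ be small. If $t\ge-t_*+\delta$, Lemma 2.4(a) applied to $w_\ell-P$ gives $w_\ell(t\nu)>0$. If $t\le-t_*-\delta$, then $P=0$ in $B_\delta(t\nu)$, and the right-hand side there is at most $-\lambda t_*+o(1)$. Lemma 2.3 gives $w_\ell=0$ near $t\nu$.

By Lemma 2.4(b), $w_\ell$ is uniformly bounded in $B_1(-t_*\nu)$. It is thus a solution there with $\tau=0$ and a uniformly bounded right-hand side. Consider

$$y\mapsto\frac{\Gamma(2+\sigma)}{\lambda\rho^{1+\sigma}}\;w_\ell(-t_*\nu+\rho y).$$

Its right-hand side is $O(\rho^{\sigma-1})$. Given $\varepsilon>0$, choose first $\rho$ and then $\alpha$ small. By Proposition 5.2 and dominated convergence, this function satisfies the hypothesis of Theorem 3.4, in the direction $\nu$.

Take $\delta<\rho/8$. Each normal segment then meets $\partial K$ exactly once, transversally and at a regular point. Since $\delta$ is arbitrary, the intersection occurs at $t=-t_*+o(1)$. This proves (a) and (b).

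Since $\varepsilon$ is arbitrary, the coefficient of $d^{1+\sigma}$ in the expansion of $w$ is

$$a=(1+o(1))\,\frac{\lambda\,\ell^{-\sigma}}{\Gamma(2+\sigma)} .$$

By (3.2), $d^{\sigma-1}\bar\mu\to\alpha c_\sigma a$. In the interior of $K$, the measure $\bar\mu$ is a continuous function by (2.1) and (2.6). It does not charge $\partial K$, by Theorem 3.4. This proves (c). ∎

## 6. Convergence Rate of the Moreau–Yosida Regularization

Let $(\bar u^\gamma,\bar z^\gamma)$ minimize

$$J(u,z)+\frac\gamma2\|(u-u_b)_+\|^2_{L^2(\Omega)}$$

subject to the state equation. This is the regularization of [4] with shift $\hat\mu=0$. In this section $\alpha$ is fixed.

**Theorem 6.1.** *Let $1/2<s<1$ and $u_d\in C^1(\Omega)\cap L^\infty(\Omega)$. Suppose that $u_b-\bar u$ is bounded below by a positive constant outside a compact subset of $\Omega$. Suppose also that $K\ne\emptyset$ and that every point of $\partial K$ is regular. Then there are $c,C>0$ such that, for all large $\gamma$,*

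$$c\,\gamma^{-3/(8s)}\le\|\bar z^\gamma-\bar z\|_{L^2(\Omega)}\le C\,\gamma^{-3/(8s)} .$$

*In particular this holds under Assumption 5.1 for every sufficiently small $\alpha$.*

*Proof.* Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near the compact set in the hypothesis. For bounded $v\in\mathcal V$ and small $t$, the states $\bar u\pm t(1-\chi)v$ are feasible. Such $v$ are dense in $\mathcal V$, so $\langle\bar\mu,v\rangle=\langle\bar\mu,\chi v\rangle$ on $\mathcal V$.

By Theorem 3.4, $\partial K$ is a compact $C^{1,\beta}$ hypersurface, and $\bar\mu$ is a function supported in $K$. By (3.3), $\|w(x_0+r\,\cdot)\|_*\le Cr^{1+\sigma}$ for $x_0\in\partial K$ and $r\le1$. Then (2.1) and (2.6) give

$$0\le\bar\mu\le Cd^{1-\sigma},\qquad|\nabla\bar\mu|\le Cd^{-\sigma}\qquad\text{in the interior of }K. \tag{6.1}$$

Equip $\mathcal V$ with the scalar product $(u,v)_{\mathcal V}=(u,v)+\alpha(Au,Av)$. Put $q=\bar u-\bar u^\gamma$ and $\mu^\gamma=\gamma(w+q)_-$. The two optimality systems give

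$$(q,v)_{\mathcal V}=\langle\mu^\gamma-\bar\mu,v\rangle\qquad\forall v\in\mathcal V. \tag{6.2}$$

With $\varepsilon=\gamma^{-1/(2\sigma)}$, we must show that $\|q\|_{\mathcal V}^2$ is comparable to $\varepsilon^3$.

We shall use the inequality

$$\Big\|\sum_i\varphi_i\Big\|_{H^\sigma}^2\le C\sum_i\|\varphi_i\|_{H^\sigma}^2 \tag{6.3}$$

for functions whose supports have bounded overlap. It follows by writing the norm in terms of the Gagliardo seminorm of the gradient.

*Upper bound.* Let $q_1\in\mathcal V$ and $\mu_1=\gamma(w+q_1)_-$. Then $(\mu^\gamma-\mu_1,q-q_1)\le0$. Testing (6.2) with $q-q_1$ gives

$$\|q\|_{\mathcal V}\le2\|q_1\|_{\mathcal V}+\|\mu_1-\bar\mu\|_{\mathcal V^\star}. \tag{6.4}$$

Let $\phi_\varepsilon$ be an even nonnegative mollifier supported in $B_\varepsilon$. Let $\eta$ be a cutoff at scale $\varepsilon$ that equals $1$ within distance $\varepsilon$ of $K$ and $0$ beyond distance $3\varepsilon$. We choose

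$$q_1=-\eta w-\gamma^{-1}\,\bar\mu*\phi_\varepsilon,\qquad\text{so that}\qquad\mu_1=\bar\mu*\phi_\varepsilon .$$

Split $\eta w$ into $O(\varepsilon^{1-N})$ pieces by a partition of unity at scale $\varepsilon$. By Lemma 2.2, rescaled, each piece has squared $H^\sigma$ norm at most $C\varepsilon^{N+2}$. So $\|\eta w\|^2_{H^\sigma}\le C\varepsilon^3$ by (6.3).

Let $\Delta_j$, $j\ge0$, be the inhomogeneous Littlewood–Paley projections, and put $t=2^{-j}$. Use a Lipschitz cutoff to write $\bar\mu=\mu'+\mu''$, with $\mu'$ supported in $\{d\le2t\}$ and $\mu''$ in $\{d\ge t\}$. From (6.1),

$$\|\Delta_j\mu'\|_{L^\infty}\le Ct^{1-\sigma},\qquad\|\Delta_j\mu'\|_{L^1}\le Ct^{2-\sigma},\qquad\|\nabla\mu''\|_{L^2}^2\le Ct^{1-2\sigma}.$$

Hence $\|\Delta_j\bar\mu\|_{L^2}^2\le C2^{-j(3-2\sigma)}$. It follows that

$$\begin{aligned}\|\mu_1-\bar\mu\|_{H^{-\sigma}}^2&\le C\sum_j\min\big(1,(2^j\varepsilon)^4\big)\,2^{-3j}\le C\varepsilon^3,\\ \gamma^{-2}\|\mu_1\|_{H^\sigma}^2&\le C\varepsilon^{4\sigma}\sum_j\min\big(1,(2^j\varepsilon)^{-6}\big)\,2^{j(4\sigma-3)}\le C\varepsilon^3 .\end{aligned}$$

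All these functions are supported in a fixed compact subset of $\Omega$. So (6.4) gives $\|q\|_{\mathcal V}^2\le C\varepsilon^3$.

*Lower bound.* Choose at least $c\varepsilon^{1-N}$ disjoint balls $B^i=B_\varepsilon(x_i)\subset K$ with $d(x_i)=2\varepsilon$. For a distribution $T$, let

$$\|T\|_i=\sup\big\{\langle T,\varphi\rangle:\ \varphi\in C_c^\infty(B^i),\ \|(-\Delta)^{\sigma/2}\varphi\|_{L^2}\le1\big\}.$$

By (3.2), $\varepsilon^{\sigma-1}\bar\mu(x_i+\varepsilon y)$ is uniformly close on $B_1$ to $a_i(2-y\cdot e_i)^{1-\sigma}$. Here $|e_i|=1$, and the $a_i$ lie in a fixed compact subset of $(0,\infty)$.

The negative parts of affine functions form a sequentially closed subset of $\mathcal D'(B_1)$. Indeed, if the affine functions are unbounded and their negative parts converge, the limit is zero. This set contains none of the functions $a(2-y\cdot e)^{1-\sigma}$ with $a>0$. By compactness and scaling, for small $\varepsilon$,

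$$\|\bar\mu-\gamma P_-\|_i\ge c\,\varepsilon^{1+N/2}\qquad\text{for every affine }P. \tag{6.5}$$

On $B^i$ we have $w=0$, so $\mu^\gamma=\gamma q_-$ there. Let $\mathcal G_i$ be the Gagliardo seminorm of $\nabla q$ in $H^{\sigma-1}(B^i)$. Poincaré's inequality gives an affine $P_i$ with $\|q-P_i\|_{L^2(B^i)}\le C\varepsilon^\sigma\mathcal G_i$. Hence

$$\|\mu^\gamma-\gamma(P_i)_-\|_i\le C\gamma\varepsilon^{2\sigma}\mathcal G_i=C\mathcal G_i .$$

Combining this with (6.5) and summing over $i$, we get

$$c\,\varepsilon^3\le\sum_i\mathcal G_i^2+\sum_i\|\mu^\gamma-\bar\mu\|_i^2 .$$

The first sum is at most $C\|\chi q\|_{H^\sigma}^2\le C\|q\|_{\mathcal V}^2$. By (6.3) and duality, the second is at most $C\|\mu^\gamma-\bar\mu\|_{\mathcal V^\star}^2$, which equals $C\|q\|_{\mathcal V}^2$ by (6.2). ∎

## 7. Conclusions

For the obstacle problem for $(-\Delta)^\sigma$ with $1<\sigma<2$, the positive off-diagonal kernel can take the place of the maximum principle. It yields $C^{1,\beta}$ free boundaries near flat points and, for nonpositive right-hand sides, a uniform bound on the order of vanishing. For problem (1.1) with small $\alpha$ and data satisfying Assumption 5.1, this determines the whole active set, the singularity of the multiplier, and the exact Moreau–Yosida rate.

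We have not classified the non-regular free boundary points that may occur for general data, and we have not proved regularity beyond $C^{1,\beta}$. Control constraints and the range $s\le1/2$ are not treated here.
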